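# How Sparse Can the Looks Be? The Batch Complexity of Testing the Sign of a Mean

Claude

*Autonomous unpublished manuscript*

## Abstract

Testing the sign of an unknown mean $\mu$ takes on the order of $\mu^{-2}\log\log(1/|\mu|)$ samples. Standard batched tests achieve this with about $\log(1/|\mu|)$ geometrically growing batches. We determine how few batches suffice as $\mu\to0$. At a fixed risk $\delta<1/2$, the expected sample size can keep its optimal order, for all subgaussian data, with $(2+o(1))\log(1/|\mu|)/\log\log\log(1/|\mu|)$ adaptively sized batches. On Gaussian data this many are necessary with probability at least $1-2\delta-o(1)$, and we find the denominator of the best high-probability bound through its constant term. We also find the sharp leading term for a family of high-probability deadlines, when $\delta$ and $\mu$ tend to zero at arbitrary relative speeds. The first result extends to best arm identification and sorting with a fixed number of arms.

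## 1 Introduction

An agent that learns from a stochastic environment often pays separately for samples and for rounds of interaction. Samples ordered together can be collected in parallel, but each pause to inspect them takes time. The agent must therefore decide both when to stop and when to look next.

The simplest problem of this kind is to decide whether a mean $\mu$ is positive or negative. Zhao, Zhou, Sabharwal and Ermon [1] solve it with an adaptive Hoeffding inequality that holds at all times. They also give a variant for exponentially sparse stopping times, and observe that the resulting batched test performs almost as well as the fully sequential one. Their limits on sparse boundaries concern only the probability of crossing. They leave open how sparse the looks can be before the sample size suffers.

We answer this question. Among schedules fixed in advance, exponentially sparse times are asymptotically optimal. Schedules that react to the data do better by an unbounded factor, even when the leading constant of the sample size is arbitrarily close to optimal. The reason is that an agent needs far fewer samples to suspect that the mean is nonzero than to certify its sign. Until it has such a suspicion, it can safely take very large batches. We prove matching lower bounds for all randomized adaptive tests on Gaussian data. All our results are asymptotic.

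## 2 Batched Tests and Their Properties

We first fix the model and notation.

**Definition 1** (Problem setup). The samples $X_1,X_2,\ldots$ are i.i.d. with mean $\mu$, where $0<|\mu|\le1$. They are *subgaussian*: $\mathbb E e^{s(X_1-\mu)}\le e^{s^2/2}$ for all $s$. Let $S_n=\sum_{i\le n}X_i$. Let $\mathcal F_t$ be generated by the first $\lfloor t\rfloor$ samples and an independent random seed. The symbols $\Pr_\mu$ and $\mathbb E_\mu$ always refer to $\mathcal N(\mu,1)$ samples, and here we also allow $\mu=0$.

This is the setting of [1] with the samples multiplied by 2.

**Definition 2** (Batched test). A batched test looks at the data at integer times $0=T_0<T_1<\cdots$. At each look it uses the seed and all samples so far either to stop and report a sign, or to choose the next time. We write $B$ for the number of batches and $T=T_B$ for the number of samples. Both are infinite if the test never stops. The test is *$\delta$-correct* on a class of distributions if it reports the right sign with probability at least $1-\delta$ on each of them.

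Throughout, $\delta\in(0,1/2)$ and

$$q=1-2\delta,\qquad N=N(\mu)=\log(1/\mu^2),\qquad L=L(\mu)=\log(1+N).$$

Thus $L\sim\log\log(1/|\mu|)$. We write $G$ for a standard normal variable, with density $\varphi$ and distribution function $\Phi$.

### 2.1 Predetermined vs. Adaptive Batches

All our tests stop by means of the adaptive Hoeffding inequality [1, Theorem 1, with $a=c^2/2$]. It states that for $c>1$ and

$$f(n)=\sqrt{2c^2n\log(\log_cn+1)+2cn\log(\zeta(c)/\delta)},\tag{1}$$

we have $\Pr[\exists n:S_n-n\mu\ge f(n)]\le\delta$. A *boundary test* stops at the first look $n\ge1$ with $|S_n|\ge f(n)$ and reports the sign of $S_n$. It is $\delta$-correct on subgaussian data however the looks are chosen.

We say that a test has *budget* $\gamma$ if

$$\limsup_{\mu\to0}\ \mu^2\,\mathbb E_\mu[T]/L\le\gamma.\tag{2}$$

By Farrell's bound [2], which also follows from Lemma 1 below, a $\delta$-correct test must have $\gamma\ge2q$. A test is *predetermined* if $T_1,T_2,\ldots$ is a deterministic sequence.

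**Proposition 1.** *Fix $\delta$, $\gamma>2q$ and $\epsilon>0$, and let $\mu\to0$.*

1. *Every predetermined test that is $\delta$-correct on Gaussian data and has budget $\gamma$ satisfies*
$$\Pr_\mu\left[B\ge(1-\epsilon)\frac{N}{\log(\gamma/(2q))}\right]\ge q-o(1).$$
2. *For $1<r<\gamma/(2q)$, some such test looks at the times $\lceil r^i\rceil$ and satisfies $\Pr_\mu[B\le(1+\epsilon)N/\log r]\to1$.*

So the exponentially sparse times of [1] cannot be improved by another fixed sequence.

### 2.2 Commitment Principle

A test must pay for a batch before seeing it. Let $T^+(t)$ be the number of samples ordered by time $t$. That is, $T^+(t)=T_{i+1}$ if $i<B$ and $T_i\le t<T_{i+1}$, and $T^+(t)=T$ if $T\le t$.

**Proposition 2.** *The variable $T^+(t)$ is $\mathcal F_t$-measurable and at most $T$. For every $\mathcal E\in\mathcal F_t$,*

$$\Pr_{\mu'}[\mathcal E]\le\Phi\left(\Phi^{-1}(\Pr_\mu[\mathcal E])+|\mu-\mu'|\sqrt t\right),\tag{3}$$

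$$\left|\Pr_{\mu'}[\mathcal E]-\Pr_\mu[\mathcal E]\right|\le|\mu-\mu'|\sqrt t.\tag{4}$$

*A test that is $\delta$-correct on Gaussian data has $\Pr_0[T=\infty]\ge q$.*

Informally, a large batch is charged to every mean that the data have not yet ruled out.

### 2.3 Related Bounds

The sample complexity of sign testing goes back to Farrell [2]. Karp and Kleinberg [3] and Chen and Li [4] attain its order with $O(\log(1/|\mu|))$ geometric rounds. Versions of Farrell's bound that hold at most scales of $\mu$ appear in [4] and in Agrawal, Ram and Ramdas [5]. Our Lemma 1 is of this kind, and we do not claim it as new.

The closest earlier results are the round lower bounds of Tao, Zhang and Zhou [6] for sign identification and of Tuynman and Degenne [7] for general pure exploration. The idea of Section 2.2 underlies these works too. For our budgets their lower bounds are of order at most $\log(1/|\mu|)/\log\log(1/|\mu|)$, while the best upper bounds we know are of order $\log(1/|\mu|)$. We show that neither is the true order.

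When $\mu$ is fixed and $\delta\to0$, a bounded expected number of stages suffices; see Lorden [8] and Jin et al. [9]. Bartroff [10] optimizes stage sizes when the drift is known. In those regimes, searching for the scale of $\mu$ is not the main cost. Finally, we borrow the idea of randomly shifting a geometric schedule from online bidding [11].

## 3 New Bounds on the Number of Batches

Define

$$W(x)=\int_{\mathbb R}|m|e^{mx-m^2/2}\,dm=\frac{\mathbb E|x+G|}{\varphi(x)},\qquad h=\mathbb E\log W(G)\approx1.49.$$

Our main result locates the optimal number of batches within the family

$$b_\theta(\mu)=\frac{N}{\log L+\log\log L+\theta},\qquad\theta\in\mathbb R.$$

**Theorem 1** (Batch complexity). *Fix $\delta$ and $\gamma>2q$, and put $\theta^*=\log(\gamma/q-2)-h$.*

1. *If $\theta>\theta^*$, every test that is $\delta$-correct on Gaussian data and has budget $\gamma$ satisfies*
$$\liminf_{\mu\to0}\Pr_\mu[B>b_\theta(\mu)]\ge q\left(1-e^{\theta^*-\theta}\right).$$
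2. *If $\theta<\theta^*$, some test is $\delta$-correct on all subgaussian data, has budget $\gamma$, and satisfies $\Pr_\mu[B\le b_\theta(\mu)]\to1$ as $\mu\to0$.*
3. *There is a test that is $\delta$-correct on all subgaussian data and has the following guarantees, uniformly over such data as $\mu\to0$. It uses $\mathbb E[T]\le(\gamma+o(1))L/\mu^2$ samples, and $B\le(1+o(1))N/\log L$ with probability tending to one.*

Letting $\theta\to\infty$ in part 1 gives a simpler statement.

**Corollary 1.** *Fix $\delta$ and $\epsilon>0$. Every test that is $\delta$-correct on Gaussian data and has $\mathbb E_\mu[T]=O(L/\mu^2)$ satisfies, as $\mu\to0$,*

$$\Pr_\mu\left[B\ge(2-\epsilon)\frac{\log(1/|\mu|)}{\log\log\log(1/|\mu|)}\right]\ge1-2\delta-o(1).$$

*By part 3, the constant 2 cannot be increased.*

Informally, suppose that a test sees the score $S_n/\sqrt n=x$ and multiplies its sample size by a large factor $R$. It advances by $\log R$ along a logarithmic time axis of length about $N$. Integrated over all scales of $\mu$, the samples it wastes are proportional to $RW(x)$. The best choice is therefore $R\propto1/W(x)$, which explains the constant $h$. A random shift spreads the waste evenly over the scales, which explains the term $\log\log L$.

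### 3.1 Deadlines in Place of Expectations

Theorem 4 of [1] bounds the sample size with probability $1-\delta$, as both $\delta$ and $\mu$ tend to zero. We now treat guarantees of this type. Fix $\kappa>1$ and $\beta\ge0$, and let

$$u=\sqrt{2\log(1/\delta)},\qquad z=\sqrt{u^2+2L},\qquad\rho=\max\left\{\kappa(1+z/u),\ \beta\sqrt L\right\}.$$

A test *meets the deadline* on a class of distributions if, on each of them,

$$\Pr[T>D(\mu)]\le\delta,\qquad\text{where }D(\mu)=u^2\rho^2/\mu^2.$$

For $\beta=0$ the deadline is $\kappa^2(z+u)^2/\mu^2$. By Lemma 1, it could not be met with $\kappa<1$ once $\delta<1/3$. For $\beta>0$ and small $\delta$ and $\mu$, it is $2\beta^2\log(1/\delta)L/\mu^2$, which is the form used in [1].

**Theorem 2** (Batch complexity under a deadline). *Fix $\kappa>1$, $\beta\ge0$ and $\epsilon>0$. Let $\delta\to0$ and $\mu\to0$ at arbitrary relative speeds.*

1. *Tests that are $\delta$-correct and meet the deadline on Gaussian data satisfy*
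$$\Pr_\mu\left[B\ge(1-\epsilon)\frac{\log(1/|\mu|)}{\log\rho}\right]\to1.$$
2. *For every sufficiently small $\delta$, some test is $\delta$-correct and meets the deadline on all subgaussian data. Uniformly over such data, these tests satisfy*
$$\Pr\left[B\le(1+\epsilon)\frac{\log(1/|\mu|)}{\log\rho}\right]\to1.$$

For $\beta>0$ the optimal count is again asymptotic to $2\log(1/|\mu|)/\log\log\log(1/|\mu|)$, however fast $\delta$ vanishes.

For $\beta=0$ and $L=o(\log(1/\delta))$, we have $\rho\to2\kappa$. As $\kappa\downarrow1$, the count approaches $\log_2(1/|\mu|)$. In this regime a test with a nearly optimal deadline can quadruple its sample size from one look to the next, and on average it can grow no faster.

## 4 Applications to ML and Statistics

The same schedule applies to decisions about several means. Consider $K$ subgaussian arms with mean vector $\boldsymbol\mu$. In each batch the agent chooses how many times to pull each arm. The possible answers are two or more disjoint nonempty open subsets of $\mathbb R^K$, and the agent must name the one containing $\boldsymbol\mu$.

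Let $d(\boldsymbol\mu)$ be the sup-norm distance from $\boldsymbol\mu$ to the complement of their union. For best arm identification, $d$ is half the gap between the two largest means. For sorting, it is half the smallest gap. In the next theorem, $N$ and $L$ are evaluated at $d=d(\boldsymbol\mu)$.

**Theorem 3.** *Fix $K$, $\delta$ and $\epsilon>0$.*

1. *Some algorithm is $\delta$-correct whenever $d>0$. As $d\to0$, it uses $O(L/d^2)$ samples in expectation and, with probability tending to one, at most $(1+\epsilon)N/\log L$ batches.*
2. *For best arm identification or sorting with $K\ge2$, consider any algorithm that is $\delta$-correct and uses $O(L/d^2)$ expected samples on unit-variance Gaussian arms. On the instance with means $\mu$, $0$ and $-j$ for $2\le j<K$, as $\mu\to0$, it uses at least $(1-\epsilon)N/\log L$ batches with probability at least $q-o(1)$.*

We make no claim about the optimal dependence on $K$.

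## 5 Conclusions

We determined how many looks are needed to test the sign of a small mean efficiently. Exponentially sparse times are the best predetermined schedule. At a fixed risk and sample budget, adaptive batch sizes save a factor of order $\log\log\log(1/|\mu|)$, and on Gaussian data they cannot save more. This factor grows very slowly, so the result marks a theoretical limit and does not promise a large practical gain.

# A Appendix

We use the elementary fact that $|a+sG|$ is stochastically increasing in $|a|$.

## A.1 Commitment principle and two lemmas

*Proof of Proposition 2.* The size of a batch is chosen at its start, which gives the first claim. The likelihood ratio on $\mathcal F_t$ is monotone in $S_{\lfloor t\rfloor}$, so the Neyman–Pearson lemma gives (3). Since $\Phi$ is 1-Lipschitz, (4) follows.

Letting $\mu\uparrow0$ and $\mu\downarrow0$ in (4) shows that each sign is reported by time $t$ with $\Pr_0$-probability at most $\delta$. Now let $t\to\infty$. $\square$

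**Lemma 1.** *Fix a test and $\epsilon\in(0,1)$, and put $p=\Pr_0[T=\infty]$. Let $\Delta\downarrow0$, with $N$ and $L$ evaluated at $\Delta$. Let $\nu$ be the measure $d\mu/|\mu|$ on $\Delta\le|\mu|\le1$, which has mass $N$. Uniformly in $\mu$ outside a set of $\nu$-measure $o(N)$,*

$$\Pr_\mu\left[T>2(1-\epsilon)L/\mu^2\right]\ge p-o(1).$$

*Proof.* By (4), $\Pr_\mu[T>1/(L\mu^2)]\ge p-L^{-1/2}$. Let

$$\mathcal E_\mu=\{1/(L\mu^2)<T\le2(1-\epsilon)L/\mu^2\}.$$

For each value of $T$, the set of $\mu$ for which $\mathcal E_\mu$ occurs has measure at most $\log(2L^2)$. Hence $\int\Pr_0[\mathcal E_\mu]\,d\nu\le\log(2L^2)$.

By Markov's inequality, $\Pr_0[\mathcal E_\mu]\le e^{-(1-\epsilon/2)L}$ outside a set of measure $\log(2L^2)(1+N)^{1-\epsilon/2}=o(N)$. For the remaining $\mu$, (3) gives

$$\Pr_\mu[\mathcal E_\mu]\le\Phi\left(-\sqrt{(2-\epsilon)L}+o(1)+\sqrt{(2-2\epsilon)L}\right)\to0.\qquad\square$$

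Let $\sigma$ be the least $n\ge1$ such that $|S_k|\ge f(k)$ for all $k\ge n$. A boundary test stops no later than its first look at or after $\sigma$.

**Lemma 2.** *Fix $c$ and $\delta$ in (1). Uniformly over subgaussian data, as $\mu\to0$,*

$$\mathbb E\sigma\le(2c^2+o(1))L/\mu^2,\qquad\mathbb E\left[\sigma^2\,\mathbb I\{\sigma>N^2/\mu^2\}\right]=o(1).$$

*Proof.* Assume $\mu>0$. Fix $\epsilon\in(0,1)$ and put $t_0=2c^2(1-\epsilon)^{-3}L/\mu^2$. The ratio $f(n)/n$ is eventually decreasing, and $f(t_0)^2/t_0\sim2c^2L$. So for small $\mu$ we have $f(n)\le(1-\epsilon)\mu n$ for all $n\ge t_0$.

For $t\ge t_0$, the event $\sigma-1\ge t$ therefore implies that $\mu n-S_n>\epsilon\mu n$ for some $n\ge t$. The maximal inequality for the nonnegative supermartingale $\exp(\epsilon\mu(\mu n-S_n)-\epsilon^2\mu^2n/2)$ gives

$$\Pr[\sigma-1\ge t]\le e^{-\epsilon^2\mu^2t/2}.\tag{5}$$

Thus $\mathbb E\sigma\le1+t_0+2/(\epsilon\mu)^2$, and $\epsilon$ is arbitrary. Integrating (5) also bounds the second expectation by $O(N^4e^{2N-\epsilon^2N^2/2})=o(1)$. $\square$

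**An initial guess.** Given a $\delta'$-correct test with $\delta'<\delta$, we may report a uniformly random sign at time 0 with probability $2(\delta-\delta')$, and otherwise run the test. The result is $\delta$-correct and uses no more batches. Its expected sample size is multiplied by $q+2\delta'$.

To obtain budget $\gamma$, it therefore suffices to construct, for every fixed risk, a boundary test whose budget is a given constant below $\gamma/q$.

## A.2 Proof for predetermined batches

*Proof of Proposition 1.* For part 1, let the true mean be $\pm\Delta$ and evaluate $N,L$ at $\Delta$. Fix a small $\epsilon'>0$. By (2), there is $\mu_1\le1$ such that $\mu^2\mathbb E_\mu T\le(\gamma+\epsilon')L$ for $\Delta\le|\mu|\le\mu_1$.

Take $\mu\in[L^2\Delta,\mu_1]$ outside the exceptional set of Lemma 1, and put $t=2(1-\epsilon')L/\mu^2$. The first scheduled time $n>t$ satisfies $(q-o(1))n\le\mathbb E_\mu T$. Hence

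$$n\le(r'+o(1))t,\qquad r'=\frac{\gamma+\epsilon'}{2q(1-\epsilon')}.$$

These values of $\log t$ fill a set of length $N-o(N)$, and each $n$ accounts for length at most $\log r'+o(1)$. For small $\Delta$, all these $n$ are at most $1/(L\Delta^2)$. By (4), the test is still running at that time with probability at least $q-o(1)$. It has then used at least $(1-o(1))N/\log r'$ batches. Taking $\epsilon'$ small proves part 1.

For part 2, the boundary test on $\{\lceil r^i\rceil:i\ge0\}$ has $T\le r\sigma+1$ and $B\le2+\log_r\sigma$. Choose $c$ with $2c^2r<\gamma/q$. Now apply Lemma 2, Markov's inequality and the initial guess. $\square$

## A.3 Proof of the lower bound

*Proof of Theorem 1, part 1.* Let the true mean be $\pm\Delta$, with $\Delta\downarrow0$, and evaluate $N,L$ at $\Delta$. Put

$$p=\Pr_0[T=\infty],\qquad\ell=\log L+\log\log L+\theta,\qquad b=N/\ell,\qquad t_+=\frac1{L\Delta^2}.$$

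Let $\mathcal A\in\mathcal F_{t_+}$ be the event that $T>t_+$ and at most $b$ indices $i\ge0$ have $T_i\le t_+$. By (4),

$$\Pr_{\pm\Delta}[B\le b]\le1-p+\Pr_0[\mathcal A]+o(1).\tag{6}$$

We bound $\Pr_0[\mathcal A]$ by showing that paths in $\mathcal A$ waste many samples.

**Step 1: the samples available for waste.** Fix $\epsilon>0$. Choose $\mu_1\le1$ such that $\mu^2\mathbb E_\mu T\le(\gamma+\epsilon)L(\mu)$ for $0<|\mu|\le\mu_1$. Restrict $\nu$ to $\Delta\le|\mu|\le\mu_1$.

Lemma 1, with its parameter arbitrarily small, gives $\int\mathbb E_\mu\min(\mu^2T,2L)\,d\nu\ge(2p-o(1))NL$. Therefore

$$\int\mathbb E_\mu(\mu^2T-2L)_+\,d\nu\le(\gamma+\epsilon-2p+o(1))NL.\tag{7}$$

**Step 2: charging the waste to individual looks.** Fix $M>1$ and define

$$w(x)=\min\left\{M,\ \int_{1/M\le|m|\le M}|m|e^{mx-m^2/2}\,dm\right\},\qquad h_M=\mathbb E\log w(G).$$

The function $w$ is continuous, even and nondecreasing in $|x|$, and $\log w$ is bounded. By monotone convergence, $h_M\to h$ as $M\to\infty$. Put

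$$Z_i=S_{T_i}/\sqrt{T_i},\qquad R_i=T_{i+1}/T_i,\qquad I=\{i<B:L\le T_i\le t_+\}.$$

Once $2L>M^2$, at most one index satisfies both $\mu^2T_i\le M^2$ and $\mu^2T_{i+1}>2L$. Thus

$$(\mu^2T-2L)_+\ge\sum_{i\in I}\mathbb I\{1/M\le|\mu|\sqrt{T_i}\le M\}\,(\mu^2T_{i+1}-2L)_+.$$

The $i$th term, including the condition $i\in I$, is known at time $T_i$. Its expectation under $\Pr_\mu$ is therefore its expectation under $\Pr_0$ after multiplication by $e^{\mu S_{T_i}-\mu^2T_i/2}$.

Integrate over $\nu$ and substitute $m=\mu\sqrt{T_i}$. For small $\Delta$ and $i\in I$, the whole range $1/M\le|m|\le M$ corresponds to means in the support of $\nu$. On this range, $(m^2R_i-2L)_+\ge m^2(R_i-2LM^2)_+$. So (7) yields

$$\mathbb E_0Q\le(\gamma+\epsilon-2p+o(1))NL,\qquad Q=\sum_{i\in I}(R_i-2LM^2)_+\,w(Z_i).\tag{8}$$

**Step 3: two events of high probability.** Proposition 2 with $\mu=1/L$ and Markov's inequality give

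$$\Pr_0[T^+(L)>L^4]\le L^{-4}\,\mathbb E_{1/L}T+L^{-1/2}=o(1).$$

On $\mathcal A\cap\{T^+(L)\le L^4\}$, the set $I$ is a nonempty interval of integers, all below $b$, and $|I|\le b$. Telescoping gives

$$\sum_{i\in I}\log R_i\ge\log(t_+/L^4)=N-5\log L.\tag{9}$$

Next let $\omega(R)=h_M-\mathbb E\log w(\sqrt{1-1/R}\,G)$. This function is bounded and decreases to zero. Under $\Pr_0$, given the history at $T_i$, the score $Z_{i+1}$ is normal with variance $1-1/R_i$. The conditional mean of $\log w(Z_{i+1})$ is therefore at least $h_M-\omega(R_i)$.

Sum the deviations from these conditional means over $i\in I$ with $i<b$. They are bounded martingale differences, so the sum has variance $O(b)$. It is at least $-b^{2/3}$ with probability $1-o(1)$. Replacing $Z_{i+1}$ by $Z_i$ changes a sum over the interval $I$ by $O(1)$.

Together with (9), this shows that on $\mathcal A$, outside an event of probability $o(1)$,

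$$\sum_{i\in I}\left[\log(R_iw(Z_i))+\omega(R_i)-h_M\right]\ge N-o(b).\tag{10}$$

**Step 4: few looks force large waste.** Put $\Lambda=e^{\ell+h_M}$. For large $L$, every $R>1$ and every $x$ satisfy

$$\log(Rw(x))+\omega(R)-h_M\le\ell-1+\omega(\sqrt L)+Rw(x)/\Lambda.$$

For $R\ge\sqrt L$ this follows from $\log y\le y-1$. For $R<\sqrt L$, the left side is at most $\frac12\log L+O(1)\le\ell-1$.

Insert this into (10), using $|I|\le b$ and $b\ell=N$. We get

$$\sum_{i\in I}R_iw(Z_i)\ge(1-o(1))b\Lambda=(1-o(1))e^{\theta+h_M}NL.$$

This sum exceeds $Q$ by at most $2LM^3b=o(NL)$. Hence (8) gives

$$\limsup\Pr_0[\mathcal A]\le(\gamma+\epsilon-2p)e^{-\theta-h_M}.$$

Let $\epsilon\downarrow0$ and $M\to\infty$. By (6) and $p\ge q$,

$$\limsup\Pr_{\pm\Delta}[B\le b]\le1-q+(\gamma-2q)e^{-\theta-h}=1-q\left(1-e^{\theta^*-\theta}\right).\qquad\square$$

## A.4 Proof of the upper bounds

*Proof of Theorem 1, part 2.* Choose $\eta>0$ and $c>1$ with $\theta<\log\eta-h$ and $2c^2+\eta<\gamma/q$. By the initial guess, it suffices to construct a boundary test with budget $2c^2+\eta$ and the required batch bound.

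**Step 1: the schedule.** For each integer $j$ above a large constant we define a process, called scout $j$. Its parameters are

$$L_j=j\log2,\qquad\lambda=\log(\eta L_j\log L_j),\qquad A=\lambda^{1/4},\qquad g(x)=\log W(\min\{|x|,A\}).$$

For large $j$ we have $0<g\le\sqrt\lambda\le\lambda/2$. The variable $\xi=\lambda-g(G)$ has mean $\bar\xi=\lambda-h+o(1)$ and variance $O(1)$.

Using the seed, draw $U$ with density $\Pr[\xi>x]/\bar\xi$ on $[0,\lambda]$. Put $n_0=0$ and $y_1=2^j-j^2+U$. For $k\ge1$ define

$$n_k=\lceil e^{y_k}\rceil,\qquad Y_k=\frac{S_{n_k}-S_{n_{k-1}}}{\sqrt{n_k-n_{k-1}}},\qquad y_{k+1}=y_k+\lambda-g(Y_k).$$

The scout requests two kinds of looks:

- It requests the *checkpoint* $n_k$ whenever $y_k\le2^{j+1}+j^2+\lambda$.
- At a checkpoint with $|Y_k|>A$, it raises an *alarm* and requests the times $\lceil e^{y_k+i/\lambda}\rceil$ for $1\le i\le\lceil\lambda^2\rceil$.

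We also request the times $2^{2^i}$ for $i\ge0$, which ensures $T\le2\sigma^2$. The test looks at all requested times in increasing order. Every request is made at time 0 or at a look no later than the requested time, so this is a batched test. For the analysis, we define all scouts on the infinite sample sequence.

Under $\Pr_0$, the $Y_k$ of one scout are i.i.d. standard normal and independent of $U$. Thus $(y_k)$ is a stationary renewal process on $[2^j-j^2,\infty)$. Its expected number of points in any measurable subset of this half-line is the length of that subset divided by $\bar\xi$ [12].

**Step 2: the sample size.** Given $\mu$, consider the scout with $2^j\le N<2^{j+1}$. It has $\lambda=\log L+\log\log L+\log\eta+o(1)$.

Suppose $\sigma\le N^2/\mu^2$. If $\sigma\le n_1$, then $T\le n_1\le\mu^{-2}$. Otherwise $n_k<\sigma\le n_{k+1}$ for some $k$. Both of these checkpoints are requested, because $y_k\le N+2L\le2^{j+1}+j^2$.

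If there is an alarm at $n_k$, then $T\le e^{1/\lambda}\sigma+1$. If not, then $T\le n_{k+1}\le e^{y_k+\lambda}/W(Y_k)+1$. In all cases,

$$T\le1+\mu^{-2}+e^{1/\lambda}\sigma+2\sigma^2\,\mathbb I\{\sigma>N^2/\mu^2\}+e^\lambda\sum_{k\ge1}\frac{e^{y_k}}{W(Y_k)}.\tag{11}$$

Since $e^\lambda/\lambda\sim\eta L$, Lemma 2 gives the required budget once we show

$$\mathbb E_\mu\sum_{k\ge1}\frac{\mu^2e^{y_k}}{W(Y_k)}\le\frac{1+o(1)}\lambda.\tag{12}$$

Let $V(m)=\mathbb E[1/W(m+G)]$, which is even and nonincreasing in $|m|$. Since $1/W(x)\le\sqrt{\pi/2}\,\varphi(x)$, we have $V(m)=O(e^{-m^2/4})$. Moreover,

$$\int_{\mathbb R}|m|V(m)\,dm=\int_{\mathbb R}\frac{\int_{\mathbb R}|m|\varphi(x-m)\,dm}{W(x)}\,dx=\int_{\mathbb R}\varphi(x)\,dx=1.$$

We have $n_k-n_{k-1}\ge s^2e^{y_k}$, where $s^2=1-e^{-\lambda/2}-e^{j^2-2^j}\to1$. Conditioning on the history at $n_{k-1}$ bounds the left side of (12) by

$$\mathbb E_\mu\sum_kF(y_k-N),\qquad F(y)=e^yV(se^{y/2}).$$

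Here $\int F=s^{-2}$ and $F(y)=O(e^{-|y|})$. The points $y_k$ are at least $\lambda/2$ apart. So the sum is $O(1)$ on every path, and the points above $N+\lambda/4$ contribute $O(e^{-\lambda/4})$.

The sum over the remaining points is determined by the history at time $\lceil e^{N-\lambda/4}\rceil$, because each point is chosen at the preceding checkpoint or by the seed. By (4), replacing $\mathbb E_\mu$ with $\mathbb E_0$ changes its expectation by $O(e^{-\lambda/8})$. Under $\Pr_0$, stationarity bounds that expectation by $s^{-2}/\bar\xi$. This proves (12).

**Step 3: the number of batches.** With probability tending to one, $\sigma\le L^2/\mu^2$. On this event,

$$T\le\max\{n_1,\ e^\lambda\sigma+1\}\le L^4/\mu^2.$$

The times $2^{2^i}$ contribute $O(L)$ looks up to this point.

The interval $(1/(L\mu^2),L^4/\mu^2]$ has logarithmic length $O(\lambda)$. At most three scouts are active there, and they request $O(\lambda^2)$ looks in it. It remains to count the requested times up to $1/(L\mu^2)$. By (4), we may do so under $\Pr_0$.

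Scouts $j'$ with $2^{j'}\le N/L$ request $O(N\lambda^2/L)=o(N/\lambda^2)$ looks in total.

There are $O(\log L)$ other relevant scouts. Each has parameter $\lambda+o(1)$ and mean step $\bar\xi_{j'}=\lambda-h+o(1)$. Let $H_{j'}$ be the length of the part of its logarithmic checkpoint range that lies in $[0,N]$. Then $\sum H_{j'}\le N+O(L^3)$.

By Chebyshev's inequality, the first $\lceil H_{j'}/\bar\xi_{j'}+N^{2/3}\rceil$ steps of such a scout sum to more than $H_{j'}$, except with probability $O(N^{-1/3})$. So with probability tending to one, these scouts have at most $N/(\lambda-h+o(1))$ checkpoints in total.

The expected number of looks requested by their alarms is $O(N\lambda^2e^{-\sqrt\lambda/2})=o(N/\lambda^2)$. By Markov's inequality, with probability tending to one,

$$B\le\frac N{\lambda-h+o(1)}+o(N/\lambda^2)=\frac N{\log L+\log\log L+\log\eta-h+o(1)}\le b_\theta(\mu).\qquad\square$$

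*Proof of Theorem 1, part 3.* Choose $c>1$ with $2c^2<\gamma/q$. Use the same schedule with

$$\lambda=\log(L_j/\log L_j),\qquad A=\lambda^{1/4},\qquad g=0,\qquad U=0.$$

The checkpoints are now deterministic. Put $m_k=|\mu|\sqrt{n_k-n_{k-1}}$. Then $m_k^2$ is within a factor 2 of $\mu^2e^{y_k}$, and subgaussianity gives

$$\Pr\left[\,\big||Y_k|-m_k\big|\ge x\right]\le2e^{-x^2/2}.\tag{13}$$

Inequality (11) holds with its last term replaced by $e^\lambda\sum_ke^{y_k}\,\mathbb I\{|Y_k|\le A\}$. Consider the sum $\sum_k\mu^2e^{y_k}\Pr[|Y_k|\le A]$. The terms with $m_k\le2A$ total $O(A^2)$, because $e^{y_k}$ grows geometrically. By (13), the others total $O(\sum_km_k^2e^{-m_k^2/8})=O(1)$. Since $e^\lambda A^2=o(L)$, we obtain $\mathbb E[T]\le(2c^2+o(1))L/\mu^2$.

In Step 3, the checkpoint count is now deterministic and at most $(1+o(1))N/\lambda$. No change of measure is needed. Checkpoints up to $1/(L\mu^2)$ have $m_k\le1$, so by (13) each raises an alarm with probability at most $2e^{-A^2/8}$. The other counts are unchanged.

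Hence $B\le(1+o(1))N/\log L$ with probability tending to one. All estimates are uniform over subgaussian data. The initial guess completes the proof. $\square$

## A.5 Proof for deadlines

*Proof of Theorem 2, part 1.* By symmetry, let the true mean be $\Delta>0$, and evaluate $N$ and $\rho$ at $\Delta$. Put $v=u-\sqrt u$. Both $\Phi^{-1}(\delta)$ and $\Phi^{-1}(2\delta)$ equal $-u+o(1)$. Since $\Pr_0[T<\infty]\le2\delta$, (3) gives

$$\Pr_\Delta[T\le v^2/\Delta^2]\le\Phi(-\sqrt u+o(1))\to0.\tag{14}$$

For $t\in[v^2,v^2/\Delta^2]$, let $\mu=v/\sqrt t\in[\Delta,1]$. Then $D(\mu)\le(\rho u/v)^2t$ and $|\mu-\Delta|\sqrt t\le v$. Call $t$ *bad* if $T^+(t)>(\rho u/v)^2t$. This event lies in $\mathcal F_t$ and has $\Pr_\mu$-probability at most $\delta$. By (3), its $\Pr_\Delta$-probability is $o(1)$, uniformly in $t$.

The variable $\log t$ ranges over an interval of length $N$. By Fubini's theorem and Markov's inequality, the bad values occupy length $o(N)$ with probability tending to one.

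Outside the event in (14), every other value lies within $2\log(\rho u/v)$ to the left of some $\log T_i$ with $1\le i\le B$. Therefore $2B\log(\rho u/v)\ge(1-o(1))N$. The claim follows from $\rho\ge2$, $u/v\to1$ and $N=2\log(1/\Delta)$. $\square$

*Proof of Theorem 2, part 2.* Fix a small $\tau\in(0,1/2)$ and a constant $c$ such that $(1-\tau)^{-1}<1+\epsilon$ and $1<c<\kappa e^{-\tau/2}$. Write $z(x)$ and $\rho(x)$ for the values of $z$ and $\rho$ when $N=x\ge0$. Put

$$n(x)=\lfloor u^2\rho(x)^2e^x\rfloor,\qquad x_0=0,\qquad x_{k+1}=x_k+2(1-\tau)\log\rho(x_k).$$

Our boundary test looks at the checkpoints $n(x_k)$. It raises an alarm at $n=n(x_k)$ if

$$|S_n|/\sqrt n>A_k=\tfrac\tau2u\log\rho(x_k).$$

After an alarm, it also looks at $n(x_k+i\tau)$ for all $i\ge1$ with $x_k+i\tau<x_{k+1}$.

**The deadline.** In this part, $o(1)$ refers to $\delta\to0$, uniformly in $x$ and $\mu$. Since $\log n(x)\le x+O(\log z(x))$, (1) gives

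$$f(n(x))/\sqrt{n(x)}\le(c+o(1))z(x).\tag{15}$$

Let $x_k\le N<x_{k+1}$. Then

$$|\mu|\sqrt{n(x_k)}\ge(1-o(1))u\rho(x_k)^\tau\ge(1-o(1))u\left(1+\tau\log\rho(x_k)\right)\ge A_k+(1+\tau/4)u$$

for small $\delta$, where the last step uses $\rho\ge2$. So the alarm condition at $n(x_k)$ fails with probability at most $e^{-(1+\tau/4)^2u^2/2}\le\delta/2$.

Let $x'$ be the largest point $x_k+i\tau\le N$ with $i\ge0$. The time $n(x')\le D(\mu)$ is deterministic, and it is requested if this alarm is raised. By (15), for small $\delta$,

$$|\mu|\sqrt{n(x')}\ge(1-o(1))\kappa e^{-\tau/2}(z(x')+u)\ge f(n(x'))/\sqrt{n(x')}+cu.$$

So the stopping condition fails at $n(x')$ with probability at most $e^{-c^2u^2/2}\le\delta/2$. With probability at least $1-\delta$, the test therefore meets the deadline using only looks $n(x)$ with $x\le N$.

**The number of batches.** Now also let $\mu\to0$, and write $\rho=\rho(N)=O(\sqrt L)$. There are $O(N/L)=o(N/\log\rho)$ checkpoints with $x_k<N/L$. On $[N/L,N]$ we have $\rho(x)/\rho\to1$ uniformly. So the number of checkpoints with $x_k\le N$ is at most

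$$(1+o(1))\frac N{2(1-\tau)\log\rho}.\tag{16}$$

If $x_k\le N-2L$, then $|\mu|\sqrt{n(x_k)}\le u\rho e^{-L}\le A_k/2$ for small $\mu$. The alarm probability is then at most $2e^{-A_k^2/8}$, and an alarm adds at most $4A_k/(\tau^2u)$ looks. Each such checkpoint thus adds $O(1/u)$ looks in expectation. By Markov's inequality, their total is negligible compared with (16), with probability tending to one.

The remaining checkpoints add at most $2L/\tau=o(N/\log\rho)$ looks with $x\le N$. The claim follows from (16). $\square$

## A.6 Proof for the applications

*Proof of Theorem 3.* For part 1, use the schedule of Theorem 1, part 3, without the initial guess. At a look at time $n$, every arm has been pulled $n$ times. Let $\hat{\boldsymbol\mu}_n$ be the empirical mean vector, and use risk $\delta/(2K)$ in (1). Stop when $n\,d(\hat{\boldsymbol\mu}_n)\ge f(n)$, and report the set containing $\hat{\boldsymbol\mu}_n$.

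With probability at least $1-\delta$, we have $\|\hat{\boldsymbol\mu}_n-\boldsymbol\mu\|_\infty<f(n)/n$ for all $n$. At stopping, $\boldsymbol\mu$ then lies in the open ball of radius $d(\hat{\boldsymbol\mu}_n)$ around $\hat{\boldsymbol\mu}_n$. This ball is connected, so it lies within a single answer set, and the report is correct.

For alarms, replace $|Y_k|$ by $\sqrt{n_k-n_{k-1}}$ times the value of $d$ at the empirical mean vector of samples $n_{k-1}+1,\ldots,n_k$. Define $\sigma$ using the new stopping condition. The function $d$ is 1-Lipschitz in the sup norm. By a union bound over arms and signs, (5) and (13) hold with $d(\boldsymbol\mu)$ in place of $|\mu|$, at the cost of a factor at most $2K$. These were the only probability estimates used in Lemma 2 and in part 3 of Theorem 1. The same bounds therefore hold for the number of batches and for the number of pulls per arm.

For part 2, use the algorithm to test the sign of the first mean, simulating all other arms from the seed. Report a positive sign if the first arm is declared best or, for sorting, is ranked above the second. This test is $\delta$-correct on Gaussian data and uses no more samples or batches than the algorithm. Since $d=|\mu|/2$ for small $\mu$, Corollary 1 gives the claim. $\square$
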